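# No Subtask Order Makes Global EDF for Sporadic DAG Tasks Efficiently Analyzable within a Factor below Two, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dong and Liu proposed to reduce the pessimism of global EDF (GEDF) analysis for DAG tasks by prescribing the execution order of subtasks. We determine how far this approach can go for implicit-deadline sporadic tasks, when GEDF is work-conserving and the processor count is part of the input. We compare a test with the scheduler that it analyzes, so GEDF's own suboptimality is not counted. Unless P = NP, no subtask order admits a polynomial or pseudo-polynomial test that is accurate within a constant speed factor below 2. This covers even clairvoyant orders. With fixed execution times, it holds for fork-join tasks of width two with a common period. When subtasks may finish early, it holds for two tasks; this case uses the recently announced constant-factor NP-hardness of Uniform Sparsest Cut. The test of Bonifaci et al. shows that the factor 2 is tight for every order. In contrast, sequential tasks with a common period can be analyzed within any factor $1+\varepsilon$.

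## 1 Introduction

Parallel real-time software is commonly described by directed acyclic graphs (DAGs) and scheduled by GEDF. GEDF ranks dag-jobs, but does not say which subtasks of a dag-job run when processors are scarce. Dong and Liu [1] attribute much of the pessimism of GEDF tests to this freedom. Their Lazy-Cpath policy serves the critical path last, and their test for it reduces to the density test [2] on sequential tasks. This raises a general question: can a well-chosen subtask order make DAG tasks as easy to analyze as sequential ones?

A test may reject a system because the scheduler fails, or because the test cannot see that the scheduler succeeds. Speedup factors and capacity augmentation bounds combine these two losses. To isolate the second, we measure the speed that a test demands against the speed that the analyzed scheduler actually needs. We call the worst-case ratio the *analysis factor*. An exact test has analysis factor 1, however poor the scheduler is.

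A simple situation shows the obstacle. Let $m$ dag-jobs each alternate between one and two ready subtasks. Run them on $2m$ processors, together with a long sequential job that has a later deadline. The dag-jobs receive every processor they ask for, so the subtask order has no decision to make. The sequential job stops exactly when all $m$ dag-jobs are in a parallel phase. Its response time differs by a factor of nearly two according to whether these phases can be aligned almost always or almost never. We show that the two cases are NP-hard to tell apart.

**Overview of related work.** GEDF has speedup factor $2-1/M$ for DAG tasks on $M$ processors [3, 4], and Bonifaci et al. [3] gave an efficient test with factor $2-1/M+\varepsilon$. The known matching examples [5] are instances on which GEDF really fails. They leave room for nearly exact tests.

The hardness of precedence-constrained scheduling [6], including the conditional factor-2 bounds [7, 8], concerns optimal schedules. It does not settle our question, since GEDF may fail on the feasible instances too. Graham [9] showed that early completion can lengthen a list schedule. The closest hardness result known to us is due to Marchetti-Spaccamela et al. [10]. They show that the worst-case makespan of a *conditional* DAG under a *given* priority list is hard to compute, and hard to approximate within certain constants below 2. Our DAGs have no conditional branches, and the designer of the test may choose the order.

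**Our contributions.** For every fixed rational $s\in(1,2)$, we construct task systems for which it is hard to distinguish two cases:

- GEDF meets all deadlines at speed 1 under *every* subtask order.
- GEDF can miss a deadline at speed $s$ under *every* subtask order.

We give one construction for each source of run-time uncertainty. Theorem 1 assumes fixed execution times and uses only the uncertainty of release times. It is a reduction from hypergraph vertex cover [11]. Theorem 2 allows early completion, of which an arbitrarily small relative amount suffices. It is a reduction from approximating Uniform Sparsest Cut, whose NP-hardness is proved in the recent preprint [12].

Section 5 shows that these bounds are sharp. The test of [1] has an unbounded analysis factor, while the test of [3] achieves $2-1/M+\varepsilon$ under every order. So the test of [1] can be improved to factor 2, up to $\varepsilon$, and no change of order takes it below any constant less than 2 unless P = NP. With a common period and fixed execution times, the threshold jumps from 1 to 2 when the width of the DAGs increases from one to two.

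## 2 System Model

A system $\tau$ of sporadic DAG tasks runs on $M$ identical processors, where $M$ is part of the input. Task $\tau_i$ has a DAG $G_i$ and a period $p_i$, which is also its relative deadline. It releases dag-jobs at least $p_i$ apart, and these execute in sequence.

Subtask $v$ has worst-case execution time (WCET) $e_v$. Let $\ell_v$ be the largest total WCET of a chain ending in $v$. Put $L_i=\max_v\ell_v$ and $C_i=\sum_v e_v$, where $v$ ranges over $G_i$. A subtask of a task's current dag-job is *ready* if it is unfinished and all its predecessors have finished.

A *run* specifies all release times and actual execution times. In the *fixed model*, subtask $v$ always takes $e_v$. In the *variable model*, it may take any time in $(0,e_v]$.

**Definition 1 (Subtask order).** Dag-jobs are prioritized by deadline, with ties broken by task index. A *GEDF schedule* is a preemptive schedule with two properties. No processor idles while a ready subtask waits, and no subtask executes while a ready subtask of a higher-priority dag-job waits. A *subtask order* $\pi$ is any rule that selects a GEDF schedule for each run of each system.

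An order may thus know the future and use unlimited computation. Lazy-Cpath, with any tie-breaking rule, is one example.

We write $\tau/s$ for $\tau$ with all execution times divided by $s$. In Sections 2–4 we describe schedules of $\tau/s$ with time stretched by $s$. The execution times are then those of $\tau$, and the periods are $sp_i$.

**Definition 2 (Analysis factor).** The *critical speed* $s^*(\tau,\pi)$ is the infimum of all $s$ such that $\tau/s'$ is schedulable under $\pi$ for every $s'\ge s$. A *test for $\pi$* accepts only systems that are schedulable under $\pi$. It has *analysis factor* $\rho$ if it accepts every $\tau$ with $\rho\, s^*(\tau,\pi)<1$.

**Example 1.** Let $u_i=C_i/p_i$, $\sigma_i=L_i/p_i$ and $x^+=\max\{x,0\}$. The test of [1] requires, for every $k$,
$$\sum_i\Big(u_i+(u_i-\sigma_k)^+\,\frac{p_i}{p_k}\Big)\le M-(M-1)\sigma_k .$$
Take $M=3$. Let $\tau_1$ have period $p$ and two independent subtasks of WCET $p$. Let $\tau_2$ be sequential, with WCET and period 1. No ready subtask ever waits, so $s^*=1$. For $\tau/s$ and $k=2$, the left side exceeds $p/s$. The test therefore rejects $\tau/s$ whenever $s\le p/3$, and it has no finite analysis factor.

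**Definition 3 (Safe and unsafe systems).** A system $\tau$ is *safe* if every GEDF schedule of every run meets all deadlines. It is *$s$-unsafe* if $\tau/s$ has a run in which every GEDF schedule misses a deadline.

A dag-job is *delayed* when one of its ready subtasks waits. The following lemma is Graham's argument [9].

**Lemma 1.** *Suppose that, since becoming its task's current dag-job, a dag-job of $\tau_i$ has been undelayed for a total time $x$. Then subtask $v$ has at most $(\ell_v-x)^+$ work left. In particular, the dag-job is complete if $x\ge L_i$.*

*Proof.* Consider the largest remaining work on a chain of unfinished subtasks ending in $v$. It is initially at most $\ell_v$ and never increases. Every maximal such chain starts with a ready subtask. Hence this quantity, while positive, decreases at unit rate whenever the dag-job is undelayed. ∎

**Lemma 2.** *Let $1\le\rho<s$. A test with analysis factor $\rho$ for any one order distinguishes safe systems with a common period from $s$-unsafe systems.*

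*Proof.* Apply the test to $\tau/s$. It must reject if $\tau$ is $s$-unsafe.

Suppose $\tau$ is safe and has a common period. Priorities then depend only on release times and task indices. For $s'\ge1$, a stretched GEDF schedule of $\tau/s'$ is therefore a GEDF schedule of $\tau$, and its deadlines are no earlier. Thus $s^*(\tau/s,\pi)\le1/s<1/\rho$, and the test accepts. ∎

In Sections 3 and 4 we fix a rational $s\in(1,2)$ and an integer constant
$$K\ge 26/(2-s).$$
Time is continuous, but the lower bounds also hold for the integral time of [1]. After scaling by a constant, all parameters, release times and execution times in our deadline-missing runs are integers.

## 3 Fixed Execution Times: The Pattern Construction

We first construct subsets of a cyclic group that are hard to align. They will be the sequential phases of the tasks.

We use the theorem of Dinur, Guruswami, Khot and Regev [11] in the following form. For each constant $r\ge3$, given an $r$-uniform hypergraph with vertex set $U$ and an integer $1\le\kappa\le|U|$, it is NP-hard to distinguish these cases:

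- *Small cover:* some set of at most $\kappa$ vertices meets every hyperedge.
- *Large cover:* every set that meets all hyperedges has more than $(r-2)\kappa$ vertices.

### 3.1 Patterns That Are Hard to Align

Take $r=2K^2+2$, and let $D=2^h$ satisfy $K\kappa\le D<2K\kappa$. Put
$$g=KD,\qquad b=D^{r-1},\qquad Q=2rgb,\qquad Z=rQgb .$$
Note that $g<(r-2)\kappa$. Let $q$ be the least prime that exceeds $Z$, $2h|U|$ and $(12KrhD^{2r})^2$. All these numbers are polynomial in $|U|$. The *density* of a subset of $\mathbb Z_q$ is its size divided by $q$.

The next lemma is a standard use of quadratic characters to obtain near-independence (compare [13]).

**Lemma 3.** *One can construct sets $R_v\subseteq\mathbb Z_q$, for $v\in U$, in polynomial time with the following property. For any $k\le2r$ distinct pairs $(v_i,x_i)\in U\times\mathbb Z_q$, the density of $\bigcap_i(R_{v_i}+x_i)$ lies between $(1-\eta)D^{-k}$ and $(1+\eta)D^{-k}$, where $\eta=1/(3K)$.*

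*Proof.* Give each vertex $h$ quadratic non-residues modulo $q$, using none twice. Let $\chi$ be the quadratic character. Put $t\in R_v$ if $\chi(t^2-\nu)=1$ for each non-residue $\nu$ of $v$.

The indicator of the intersection is $D^{-k}\prod_f(1+\chi(f(t)))$. Here $f$ ranges over the $kh$ polynomials $(t-x_i)^2-\nu$ with $\nu$ belonging to $v_i$. These polynomials are monic, irreducible and distinct.

Expand the product and average over $t$. The empty term contributes $D^{-k}$. Every other term involves a squarefree polynomial $F$ of degree at most $4rh$. Weil's bound [14, Theorem 5.41] gives $|\sum_t\chi(F(t))|\le(\deg F-1)\sqrt q$. There are fewer than $D^k$ such terms, so the total error is at most $4rh/\sqrt q\le\eta D^{-2r}$. ∎

**Definition 4 (Pattern).** For each hyperedge $a=\{v_1,\dots,v_r\}$, listed in a fixed order, and each $j\in\{1,\dots,Z\}$, define
$$H_{a,j}=\bigcap_{i=1}^r\,(R_{v_i}+ij).$$

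A pattern can be shifted into $R_v$ for any vertex $v$ of its hyperedge. The next lemma shows that without a small cover, no choice of shifts aligns the patterns.

**Lemma 4.** *For shifts $\phi_{a,j}\in\mathbb Z_q$, let $H(\phi)=\bigcup_{a,j}(H_{a,j}+\phi_{a,j})$.*

*(i) In the small-cover case, $H(\phi)$ has density at most $2/K$ for some $\phi$.*

*(ii) In the large-cover case, $H(\phi)$ has density at least $1-3/K$ for every $\phi$.*

*Proof.* (i) For each $a$, choose a vertex $v_i$ of $a$ in the cover and set $\phi_{a,j}=-ij$. Then $H(\phi)$ lies in the union of at most $\kappa$ sets $R_v$. Its density is at most $\kappa(1+\eta)/D\le2/K$.

(ii) Call the elements of $U\times\mathbb Z_q$ *tokens*, and let
$$X_{a,j}=\{(v_i,\ ij+\phi_{a,j}):1\le i\le r\}.$$
The shifted pattern $H_{a,j}+\phi_{a,j}$ is the intersection of $R_v+x$ over $(v,x)\in X_{a,j}$.

For $j\ne j'$, the sets $X_{a,j}$ and $X_{a,j'}$ share at most one token. Otherwise $(i-i')(j-j')\equiv0\pmod q$ for some $i\ne i'$, which is impossible because $r\le Z<q$.

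We claim that one can choose $gb$ of the sets $X_{a,j}$, arranged in $g$ groups of size $b$, such that

- sets in different groups are disjoint, and
- two sets in the same group share at most one token.

This is a sunflower argument in the style of [15]. Call a token *heavy* if, for some hyperedge $a$, it lies in $X_{a,j}$ for at least $Q$ values of $j$.

**Case 1: there are $g$ distinct heavy tokens $z_1,\dots,z_g$.** The candidates for group $k$ are $Q$ sets of one hyperedge that all contain $z_k$. Any two candidates share only $z_k$. Choose the sets one at a time. When adding a set to group $k$, forbid every token other than $z_k$ that is among $z_1,\dots,z_g$ or lies in a set already chosen. Fewer than $g+rgb\le Q$ tokens are forbidden, and each excludes at most one candidate. So a new candidate is always available.

**Case 2: there are fewer than $g$ heavy tokens.** Their vertices do not form a cover, since $g<(r-2)\kappa$. Some hyperedge $a$ contains none of these vertices. Each of its $Z$ sets then meets fewer than $rQ$ of them, itself included. A greedy choice yields $Z/(rQ)=gb$ pairwise disjoint sets. This proves the claim.

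Pick $t\in\mathbb Z_q$ uniformly. Let $Y$ be the number of chosen sets whose shifted pattern contains $t$. Since $gbD^{-r}=K$, Lemma 3 gives $\mathbb E Y\ge(1-\eta)K$. Separating identical pairs, pairs within a group and pairs across groups, it also gives
$$\mathbb E Y^2\le(1+\eta)\big(K+gb^2D^{-(2r-1)}+K^2\big)=(1+\eta)(K^2+2K).$$
By the Cauchy–Schwarz inequality,
$$\Pr[Y>0]\ge\frac{(1-\eta)^2}{(1+\eta)(1+2/K)}\ge1-3\eta-\frac2K=1-\frac3K .\qquad∎$$

### 3.2 The Task System

Let $L=Kq$. For each pattern $H_{a,j}$, create **two** identical *pattern tasks*. Each is a sequence of $L$ segments, numbered from 0. Segment $t$ has one subtask if $t\bmod q\in H_{a,j}$, and two subtasks otherwise. All these subtasks have execution time 1, and each precedes all subtasks of the next segment.

Let $m$ be the number of pattern tasks, and set $M=2m$. Add a sequential *probe task* with execution time $L$. All tasks have period $P=(K+6)q$.

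**Lemma 5.** *In the large-cover case, the system is safe in the fixed model.*

*Proof.* At most $M+1$ subtasks are ever ready. Hence a dag-job can be delayed only when every pattern task has two ready subtasks. It must then have the lowest priority among the dag-jobs with ready subtasks.

Suppose a deadline is missed. Let $J$ miss the earliest such deadline, and let $[t_0,t_0+P)$ be its window. By Lemma 1, $J$ is delayed for more than $P-L=6q$ time units in this window.

Whenever $J$ is delayed in the window, every other pattern task $\tau_i$ has a pending dag-job of higher priority. As earlier deadlines are met, that dag-job was released in $(t_0-P,t_0]$. It is therefore always the same dag-job $J_i$.

Since $J$ is pending and has lower priority, $J_i$ is never delayed in the window. Its current segment at $t_0$ ends within one time unit, and each later segment takes exactly one. So there is a real $\theta_i$ such that $J_i$ is in segment $\lfloor t-\theta_i\rfloor$ at every time $t$ of the window at which it is pending.

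For each pattern, select one of its two tasks other than the task of $J$, and call its offset $\theta_{a,j}$. Then $J$ is delayed at $t$ only if
$$\lfloor t-\theta_{a,j}\rfloor\bmod q\notin H_{a,j}\qquad\text{for all }a,j .$$
Write $t=t_0+\alpha+k$ with $\alpha\in[0,1)$ and $k\in\{0,\dots,P-1\}$. For fixed $\alpha$, the condition says that $k\bmod q\notin H(\phi)$, where $\phi_{a,j}=-\lfloor t_0+\alpha-\theta_{a,j}\rfloor$. By Lemma 4(ii), at most $3P/K$ values of $k$ satisfy it. Integrating over $\alpha$ bounds the delay by $3P/K\le6q$, a contradiction. ∎

**Lemma 6.** *In the small-cover case, the system is $s$-unsafe in the fixed model.*

*Proof.* Take the shifts of Lemma 4(i), as integers in $[0,q)$. Release both tasks of $H_{a,j}$ at time $\phi_{a,j}$, and release the probe at time $q$. The probe has the lowest priority, so the pattern jobs are never delayed.

For an integer $k\in[q,L)$, the pattern jobs occupy all $M$ processors during $[k,k+1)$ unless $k\bmod q\in H(\phi)$. The probe thus receives at most $2q$ time units before time $L$. Its response time is at least $2L-3q$, and
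$$\frac{2L-3q}{P}=2-\frac{15}{K+6}>s.\qquad∎$$

Lemmas 2, 5 and 6 give our first result.

**Theorem 1.** *Fix a rational $s\in(1,2)$. In the fixed model, it is NP-hard to distinguish safe systems from $s$-unsafe systems. This holds even for fork-join tasks of width at most two, with a common period and polynomially bounded integer parameters. Hence, unless P = NP, no subtask order has a polynomial or pseudo-polynomial test with a constant analysis factor below 2 in this model.*

## 4 Variable Execution Times: The Lane Construction

Lemma 5 depends on fixed execution times, since early completion can almost erase the sequential segments. The variable model needs a DAG whose parallelism stays limited however its subtasks are shortened. We obtain one from an expander. The link between expansion and one-pass layouts has been used before, for pebbling and layout problems [16].

Consider a graph on $n\ge2$ vertices with nonnegative rational capacities $c$. Let $\partial S$ be the set of edges leaving $S$. Its uniform sparsest cut value is
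$$\Phi=\min_{0<|S|<n}\frac{c(\partial S)}{|S|(n-|S|)} .$$
Given a rational $\theta>0$, the problem $\mathrm{GapCut}(\gamma)$ is to distinguish the *sparse case* $\Phi\le\theta$ from the *expanding case* $\Phi\ge\gamma\theta$. An algorithm for it estimates $\Phi$ within a factor $2\gamma$, by trying powers of two for $\theta$. According to [12], approximating $\Phi$ within any fixed factor is NP-hard. We take $\gamma=6K2^K$.

### 4.1 From One Sparse Cut to Many Stages

Put $\beta=\gamma n$. Replace each edge of capacity $c$ by $\min\{\lceil2c/\theta\rceil,2\gamma n^2\}$ parallel unit edges. In the resulting multigraph:

- in the expanding case, $|\partial S|\ge2\beta|S|(n-|S|)/n$ for every $S$;
- in the sparse case, some nonempty $S$ with $|S|\le n/2$ has $|\partial S|\le3n|S|=3\beta|S|/\gamma$.

Let $F$ be the $K$-th Cartesian power of this multigraph. Its $N=n^K$ vertices are $K$-tuples. Each *line*, obtained by fixing all coordinates but one, carries a copy of the multigraph. Part (ii) below is the known preservation of expansion under Cartesian products [17].

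**Lemma 7.** *(i) In the sparse case, the vertices of $F$ have a partition $S_1,\dots,S_K$ with $\beta|S_k|\ge2\xi+2$ for every $k$. Here $\xi$ is the number of edges joining different parts.*

*(ii) In the expanding case, $|\partial A|\ge\beta|A|$ for every set $A$ of at most $N/2$ vertices of $F$.*

*Proof.* (i) Take the sparse set $S$, and let $\mu=|S|/n\le1/2$. Put a tuple in $S_k$ if its first coordinate lying in $S$ is the $k$-th. Put tuples with no such coordinate in $S_K$. Then $|S_k|\ge2^{1-K}\mu N$.

An edge between different parts is a copy of an edge of $\partial S$. Hence
$$\xi\le Kn^{K-1}\cdot3\beta|S|/\gamma=2^{-K-1}\beta\mu N .$$
It follows that $\beta|S_k|-2\xi\ge2^{-K}\beta\mu N=6K|S|N\ge2$.

(ii) Let $f$ be the indicator of $A$. The number of cut edges on a line is at least $2\beta n$ times the variance of $f$ on that line. By the Efron–Stein inequality [18], $\operatorname{Var}f$ is at most the sum, over the $K$ directions, of the average variance on a line in that direction. Summing over all lines gives
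$$|\partial A|\ge2\beta N\operatorname{Var}f=2\beta|A|(N-|A|)/N\ge\beta|A|.\qquad∎$$

**Definition 5 (Items and lanes).** Let $w$ be $\beta$ plus the maximum degree of $F$. Give each vertex of $F$ a set of $w$ *lanes*, and give each edge two lanes. A vertex $v$ *owns* the following *items*:

- $w+\beta-\deg v$ items, each of which *uses* all lanes of $v$;
- two items for each edge at $v$, each of which uses all lanes of $v$ and both lanes of that edge.

Vertex $v$ owns $w+\beta+\deg v\le2w$ items. The set $I$ of all items therefore has size at most $2wN$.

In the sparse case, an item has *stage* $k$ if its owner lies in $S_k$. For a lane $\lambda$, let $\mathrm{first}(\lambda)$ and $\mathrm{last}(\lambda)$ be the smallest and largest stages of items that use it. The lane is *open* at stage $k$ if $\mathrm{first}(\lambda)\le k\le\mathrm{last}(\lambda)$. Let $I_k$ be the number of items of stage $k$, and let $O_k$ be the number of lanes open at stage $k$.

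**Lemma 8.** *(i) In the sparse case, $I_k\ge O_k+2$ for every $k$.*

*(ii) In the expanding case, every set $X$ of items that uses fewer than $|X|$ lanes satisfies $|X|\ge|I|/4$.*

*Proof.* Write $\mathrm{in}(A)$ for the number of edges inside a vertex set $A$.

(i) We have $I_k\ge(w+\beta)|S_k|+2\,\mathrm{in}(S_k)$ and $O_k\le w|S_k|+2\,\mathrm{in}(S_k)+2\xi$. Apply Lemma 7(i).

(ii) Let $A$ be the set of owners of items in $X$, and let $B$ be the set of edges whose lanes $X$ uses. Then $X$ uses exactly $w|A|+2|B|$ lanes. An edge of $B$ accounts for at most two items of $X$, or at most four if both its ends lie in $A$. Therefore
$$|X|\le\sum_{v\in A}(w+\beta-\deg v)+2|B|+2\,\mathrm{in}(A)=w|A|+2|B|+\beta|A|-|\partial A| .$$
The hypothesis forces $|\partial A|<\beta|A|$, so $|A|>N/2$ by Lemma 7(ii). Thus $|X|>w|A|>wN/2\ge|I|/4$. ∎

### 4.2 The Task System

Put $T=K^3+K^2$. The DAG $G_1$ contains $K^2$ disjoint *blocks*, numbered $j=0,\dots,K^2-1$. Let $t_j=K^2+jK$. Block $j$ consists of:

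- one subtask of WCET 1 for each item;
- a chain $x_\lambda\to y_\lambda$ for each lane $\lambda$, with edges $x_\lambda\to i\to y_\lambda$ for every item $i$ that uses $\lambda$;
- a *spare lane* $x_i\to y_i$ for each item $i$, with the single additional edge $i\to y_i$.

In block $j$, every $x$-subtask has WCET $t_j+K$, and every $y$-subtask has WCET $T-t_j$. The DAG also contains two isolated *fillers* of WCET $K^2$. Thus $L_1=T+K+1$.

Let $\Lambda$ be the total number of lanes in all blocks, including spare lanes, and set $M=\Lambda+2$. The second task is a sequential probe of WCET $E=T+K+2$. Both tasks have period $P=E+12K^2$.

**Lemma 9.** *In the expanding case, every work-conserving scheduler meets all deadlines in the variable model. In particular, the system is safe.*

*Proof.* We first show that a dag-job of $\tau_1$ occupies $M-1$ or more processors for at most $6K^2$ time units.

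Fillers execute for at most $2K^2$ time units. Consider any other instant at which at least $\Lambda+1$ subtasks of the dag-job execute. Each lane has at most one executing subtask, and it has none if an executing item uses it. So in some block, the executing items outnumber the lanes they use. By Lemma 8(ii), at least $|I|/4$ items of that block are executing. Its items contain at most $|I|$ work, so this lasts at most 4 time units per block. The bound $6K^2$ follows.

Now consider the window of a dag-job that misses the earliest missed deadline. Suppose it belongs to $\tau_1$. Whenever it occupies at most $M-2$ processors, some processor is idle, so it is undelayed. It is therefore undelayed for at least $P-6K^2\ge L_1$ time units, contradicting Lemma 1.

Suppose instead that it belongs to the probe. It waits only while a dag-job of $\tau_1$ occupies all processors. At most two such dag-jobs execute in its window. It therefore waits at most $12K^2=P-E$ time units, again a contradiction. ∎

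**Lemma 10.** *In the sparse case, the system is $s$-unsafe. In the witnessing run, every subtask takes at least $K/(K+1)$ of its WCET.*

*Proof.* For each $k$, mark $I_k-O_k-2$ items of stage $k$. This is possible by Lemma 8(i). In block $j$, choose execution times as follows:

- $x_\lambda$ takes $t_j+\mathrm{first}(\lambda)-1$;
- for an item $i$ of stage $k$, $x_i$ takes $t_j+k-1$ if $i$ is marked, and $t_j+k$ otherwise.

All other subtasks take their WCET. Since $t_j/(t_j+K)\ge K/(K+1)$, these times have the stated size.

Release $\tau_1$ at time 0, and first consider its schedule on unlimited processors. Call $[t_j+k-1,t_j+k)$ *slot $k$ of block $j$*. The slots of all blocks partition $[K^2,T)$.

An item of stage $k$ uses only lanes with $\mathrm{first}(\lambda)\le k$, and equality holds for the lanes of its owner. So it executes exactly in slot $k$ of its block. Consequently $y_\lambda$ starts at $t_j+\mathrm{last}(\lambda)$, and $y_i$ starts at the end of the slot of $i$. Every $y$-subtask runs beyond $T$.

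Within $[0,T)$, an ordinary lane is thus inactive exactly in those slots of its block at which it is open. A spare lane is inactive exactly in the slot of its item if that item is marked, and never otherwise. In slot $k$ of any block, the number of executing subtasks is
$$\Lambda-O_k-(I_k-O_k-2)+I_k=M .$$
During $[0,K^2)$, the lanes and fillers also give exactly $M$.

Now use $M$ processors and release the probe at time 1. The dag-job of $\tau_1$ has higher priority. By induction over unit intervals, it has exactly $M$ ready subtasks throughout $[0,T)$, and every GEDF schedule executes all of them. The probe's response time is at least $T+E-1>2T$. Since $P\le T+13K^2$, we have $2T/P>2-26/K\ge s$. ∎

The construction has polynomial size for every constant $K$. Taking also $K\ge1/\delta$, Lemmas 2, 9 and 10 give our second result.

**Theorem 2.** *Fix a rational $s\in(1,2)$ and $\delta\in(0,1)$. For some constant $\gamma$, $\mathrm{GapCut}(\gamma)$ reduces in polynomial time to distinguishing safe systems from $s$-unsafe systems in the variable model. The systems have the following form.*

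- *There are two tasks. One is sequential, and the other has at most three subtasks on any chain.*
- *The common period and all WCETs are integers bounded by a constant.*
- *In the deadline-missing run, every subtask takes at least $1-\delta$ of its WCET.*

*Hence a polynomial or pseudo-polynomial test with a constant analysis factor below 2, for any subtask order, would approximate the Uniform Sparsest Cut value within a constant factor. By [12], this implies P = NP.*

**Relationship to the Lazy-Cpath policy.** For Lazy-Cpath, one task suffices. Add the probe to $G_1$ as an isolated subtask. Since $E>L_1$, it is the unique critical path, and the policy gives it the lowest priority. In the sparse case it again cannot start before $T$. In the expanding case, the dag-job is undelayed for at least $P-6K^2\ge E$ time units.

## 5 Matching Schedulability Tests

### 5.1 Factor Two under Every Order

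The following test is due to Bonifaci et al. [3]. We restate it to confirm that it covers all orders and both execution models. Define
$$\mathrm{rem}_i(x)=\sum_{v\in G_i}\min\{e_v,(\ell_v-x)^+\},\qquad W_i(t)=\sum_{k\ge1}\mathrm{rem}_i(kp_i-t).$$
Fix a rational $\varepsilon>0$, and let $\rho=2-1/M+\varepsilon$.

**Lemma 11 (after [3]).** *In both models:*

*(i) If $\tau$ is schedulable under some order, then $L_i\le p_i$ for all $i$, and $\sum_iW_i(t)\le Mt$ for all $t>0$.*

*(ii) If $L_i\le p_i$ for all $i$, and $\sum_iW_i(t)\le(1+\varepsilon)Mt$ for all $t>0$, then $\tau/\rho$ is safe.*

The proof is in the appendix.

**Theorem 3 (after [3]).** *In both models, one polynomial-time test has analysis factor $2-1/M+\varepsilon$ for every subtask order.*

*Proof.* Multiply all WCETs of the input by $\rho$, and reject if some $L_i>p_i$. Otherwise $\lfloor t/p_i\rfloor C_i\le W_i(t)\le\lceil t/p_i\rceil C_i$.

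Let $\hat W_i(t)$ equal $W_i(t)$ for $t<(1+2/\varepsilon)p_i$, and $(t/p_i+1)C_i$ for all other $t$. Then $W_i\le\hat W_i\le(1+\varepsilon)W_i$. Accept if $\sum_i\hat W_i(t)\le(1+\varepsilon)Mt$ for all $t>0$. This can be checked in polynomial time, because the sum has polynomially many linear pieces.

Accepted inputs are safe by Lemma 11(ii). If the input has $\rho s^*<1$, the scaled system is schedulable, so the test accepts by Lemma 11(i). ∎

### 5.2 Comparison with Sequential Tasks

Consider sequential tasks with WCETs $C_i$ and a common period $P$. Partition the tasks other than $\tau_k$ into $M$ possibly empty parts. Let $B_k$ be the maximum, over all such partitions, of the smallest total WCET of a part.

**Lemma 12.** *In both models, such a system is schedulable under GEDF if and only if $C_k+B_k\le P$ for every $k$.*

The proof is in the appendix.

**Theorem 4.** *For every fixed $\varepsilon>0$, sequential tasks with a common period have a polynomial-time GEDF test with analysis factor $1+\varepsilon$, in both models.*

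*Proof.* Woeginger [19] gave a polynomial-time approximation scheme for maximizing the minimum load on identical machines. It yields $\hat B_k$ with $B_k\le\hat B_k\le(1+\varepsilon)B_k$. Accept if $C_k+\hat B_k\le P$ for all $k$. By Lemma 12, accepted systems are schedulable. If $(1+\varepsilon)s^*<1$, the same lemma gives $(1+\varepsilon)(C_k+B_k)\le P$ for all $k$, so the test accepts. ∎

## 6 Conclusion

Unless P = NP, the threshold for efficient GEDF analysis of implicit-deadline DAG tasks is a speed factor of 2 under every subtask order. For variable execution times, this conclusion relies on [12]. In the deadline-missing runs of both constructions, the order has no decision to make while the probe is being blocked.

Our bounds concern the worst case and need a growing number of processors. They do not cover schedulers that idle deliberately, assign deadlines to subtasks, or dedicate processors to tasks. We leave open the best analysis factor for a fixed number of processors, and for sequential tasks with arbitrary periods.

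## Appendix

**Proof of Lemma 11.** (i) The condition $L_i\le p_i$ is clearly necessary. Fix $t>0$ and a sufficiently large $t_d$. Release $\tau_i$ at the times $t_d-kp_i$, for $1\le k\le\lceil t/p_i\rceil$, with full WCETs. Subtask $v$ cannot start until $\ell_v-e_v$ after its release. So at least $\sum_iW_i(t)$ work remains at time $t_d-t$, and all of it is due by $t_d$.

(ii) View $\tau/\rho$ as $\tau$ on processors of speed $\rho$. Suppose a dag-job released at $t_0$ misses the earliest missed deadline $t_d$.

Call a dag-job *relevant* if its deadline is at most $t_d$. No relevant dag-job waits for the previous dag-job of its task. Call an instant *busy* if all processors execute relevant dag-jobs. At other instants, no relevant dag-job is delayed. Let $t_1\le t_0$ be the earliest time such that some relevant dag-job is pending at every instant of $[t_1,t_d)$. Relevant dag-jobs released before $t_1$ are complete by $t_1$.

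Let $\nu(t)$ be $\rho$ times the non-busy time in $[t,t_d)$. Choose $t^*\in[t_1,t_d]$ to maximize $t_d-t-\nu(t)$, and put $\Delta=t_d-t^*$. Lemma 1 gives $\nu(t_0)<t_d-t_0$, so $\nu(t^*)<\Delta$.

For $t\in[t_1,t^*]$, maximality gives $\nu(t)-\nu(t^*)\ge t^*-t$. By Lemma 1, a relevant dag-job of $\tau_i$ released at $t$ has at most $\mathrm{rem}_i(t^*-t)$ work left at $t^*$. This bound also holds for $t>t^*$, where it equals $C_i$. The $k$-th last relevant dag-job of $\tau_i$ is released by $t_d-kp_i$. Hence at most $\sum_iW_i(\Delta)\le(1+\varepsilon)M\Delta$ relevant work remains at $t^*$.

At least one processor executes relevant work at every instant of $[t^*,t_d)$. The relevant work done in this interval is therefore at least
$$\rho M\Delta-(M-1)\nu(t^*)\ge(\rho M-M+1)\Delta=(1+\varepsilon)M\Delta .$$
So no relevant work remains at $t_d$, a contradiction. ∎

**Proof of Lemma 12.** Until a deadline is missed, a newly released job cannot outrank a job released earlier. GEDF therefore starts jobs in priority order and never preempts them. We may assume that each job stays on one processor.

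Suppose the inequalities hold and a job of $\tau_k$ misses the earliest missed deadline. It waits during an initial part of its window, of length $x>P-C_k$. During this time all processors execute higher-priority jobs, at most one from each other task. Grouping these tasks by processor shows that $B_k\ge x$, a contradiction.

Conversely, suppose $C_k+B_k>P$. Take a partition attaining $B_k$, and run each part without gaps on its own processor from time 0. List the tasks that start before $B_k$ in order of start time, and append $\tau_k$.

Suppose the listed jobs are all available at time 0 and are started in list order as processors become free. By induction, the same start times recur, and $\tau_k$ starts no earlier than $B_k$. Now release these jobs in list order at distinct times in $[0,\zeta]$, with full WCETs. GEDF starts them in that order, and postponing releases cannot advance any start time. The response time of $\tau_k$ is at least $B_k+C_k-\zeta$, which exceeds $P$ for small $\zeta>0$. ∎
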